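# On the Secrecy Capacity of the Gaussian Z-Interference Channel with Shared Key and Imprecisely Known Cross Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers the real 2-user Gaussian Z-interference channel whose interfering pair shares a key of finite rate, and asks how much can be gained over Gaussian schemes built from a one-time pad, wiretap coding and artificial noise. The answer depends on how accurately the transmitters know the cross gain. The gain is taken to be fixed and known to the interfered receiver, while the transmitters know it only up to a relative error $\delta\in[0,1/2]$. A code must be reliable and weakly secret for every such gain. The secrecy capacity region is determined to within three bits per user for all nonzero gains, powers, key rates and values of $\delta$. Until $\log(1/\delta)$ passes an explicit threshold, no code improves on Gaussian signalling with time sharing by more than three bits per user. Beyond the threshold, lattice jamming is used. The outer bound compares minimum mean square errors (MMSEs) at two nearby gains. For the symmetric channel, the results give the secure generalized degrees of freedom (SGDOF) region and the exact SGDOF trade-off between key rate and channel knowledge. They also show that the known key rate splitting scheme can be an unbounded number of bits from capacity, even when channel knowledge is coarse.

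## I. Introduction

In a Z-interference channel (Z-IC), the signal of transmitter 2 also reaches receiver 1. When this cross link is strong, the message of transmitter 2 can be hidden in two ways. It can be encrypted with a shared key, in which case receiver 1 may decode and remove the ciphertext. It can also be masked by jamming from transmitter 1, which costs no key but harms receiver 1.

Somalatha and Mohapatra [1] combined these methods using Gaussian codebooks. Lattice jamming can be far less harmful than Gaussian jamming, because the jamming signal and the masked signal add up to a lattice point. However, this alignment requires knowledge of the cross gain. The room for improving the schemes of [1] thus depends jointly on the key rate and on the precision of that knowledge. This paper determines the dependence up to a constant.

### A. Related work

The work in [1] assumes exact channel knowledge. It gives inner bounds based on key rate splitting, two outer bounds, and achievable SGDOF regions for weak/moderate interference. Without a key and with exact knowledge, the secrecy capacity region is known within one bit for weak interference [2]. Transmitter cooperation is studied in [3].

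The closest result is due to Chan and Jafar [4]. For the Z-IC without a key, they found the SGDOF region at two extremes: exact channel knowledge, and finite precision knowledge of time-varying gains. They showed that the SGDOF benefit of structured codes disappears in the second case. Their converse uses sum-set inequalities derived from the aligned images method [5]. The present work allows a key and every intermediate precision, needs no time variation, and has a bounded gap at all powers.

Cooperative jamming is due to [6], and its structured forms to [7], [8]. Comparing the outputs of different channel states is a familiar device for compound channels [9]. The relation between mutual information and MMSE is from [10].

### B. Contributions

1. An outer bound is derived that holds for arbitrary codes and quantifies the cost of jamming with an imprecise cross gain (Theorem 3). This is the main result.
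2. An achievable scheme is shown to be within three bits per user of capacity for all $\delta\in[0,1/2]$ (Theorem 2 and Corollary 1). Below an explicit precision threshold it needs only Gaussian inputs.
3. The SGDOF region of the symmetric channel is characterized (Theorem 4). For interference exponents between 1 and 2, this gives the least key rate at which secrecy costs no degrees of freedom, and shows that the precision threshold is sharp when the key exponent is below 1 (Corollary 2).
4. The scheme of [1] is shown to lose degrees of freedom on an open set of interference and key exponents, at every precision (Corollary 3).

## II. System Model

The real-valued channel is
$$Y_1=h_{11}X_1+g\,h_{21}X_2+Z_1,\qquad Y_2=h_{22}X_2+Z_2 ,$$
with nonzero $h_{ij}$, independent $\mathcal N(0,1)$ noises, and average power constraints $P_1,P_2>0$. The factor $g\in[1,1+\delta]$, where $0\le\delta\le 1/2$, stays fixed over the block. Receiver 1 knows $g$, but the encoders know only $\delta$ and the $h_{ij}$. The case $\delta=0$ is the model of [1].

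The messages $W_1,W_2$ are independent and uniform. Transmitter 2 and receiver 2 share an independent uniform key $K$ of rate $R_K$. Each encoder has its own independent randomness. A rate pair is achievable if both error probabilities and $\frac1nI(W_2;Y_1^n)$ tend to zero uniformly in $g$. The closure of the set of achievable pairs is denoted by $\mathcal C$.

After rescaling, receivers 1 and 2 observe, respectively,
$$Y_g=X_1+gX_2+Z,\qquad V=X_2+\sigma Z_2,$$
where $\sigma=|h_{21}/h_{22}|$. The input powers become $A=h_{11}^2P_1$ and $B=h_{21}^2P_2$. Bold letters denote $n$-vectors, logarithms are binary, and $C(x)=\frac12\log(1+x)$. Put
$$C_1=C(A),\quad C_2=C(B/\sigma^2),\quad C_{12}=C(A+B),\quad w=[C_2-C(B)]^+,$$
$$\nu=[\log\sigma]^+,\quad m=C(\min\{A,B\}),\quad L=[m-\nu]^+,$$
$$\mu=\log(1/\delta)\in[1,\infty],\quad \kappa=[m-\mu]^+,\quad p=\min\{L,\kappa\},\quad q=\min\{\nu,\kappa\}.$$

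These quantities count signal levels at receiver 1. The lowest $\nu$ levels are below the noise of receiver 2. The next $L$ levels can be both used by user 2 and jammed by user 1. When all $L$ are jammed, the error in the gain spills into the lowest $\kappa$ levels.

Define the *misalignment penalty*
$$\Gamma(s)=\frac qp\,[s-L+p]^+\quad\text{if } pq>0,\qquad \Gamma(s)=0\quad\text{otherwise}.$$
Let $\mathcal R$ be the set of nonnegative pairs $(R_1,R_2)$ such that, with $s=[R_2-R_K-w]^+$,
$$R_2\le C_2,\qquad s\le L,\tag{1}$$
$$R_1+s+\Gamma(s)\le C_1,\tag{2}$$
$$R_1+R_2+\Gamma(s)\le C_{12}+w.\tag{3}$$
Here $s$ is the part of $R_2$ that must be protected by jamming. The next two sections show that $\mathcal R$ approximates $\mathcal C$.

## III. Achievable Schemes

### A. One-time pad with jamming

As in [1], transmitter 2 superimposes an encrypted common layer $X_c$ and a wiretap-coded private layer $X_p$. Transmitter 1 adds a jamming signal $J$ to its codeword $U$. Here the inputs need not be Gaussian, and the key may be spent unevenly over time.

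An *input law* consists of the following.

- A finite-valued time-sharing variable $T$.
- Variables $U,J,X_c,X_p$ which, given $T$, are independent with zero means and finite fourth moments. They satisfy $\mathbb E(U+J)^2\le A$ and $\mathbb E(X_c+X_p)^2\le B$.
- A channel $(X_p,T)\to Y_E$ of which every channel $X_p\to gX_p+J+Z$ is, given $T$, a stochastically degraded version. Its leakage $\lambda=I(X_p;Y_E|T)$ is finite.

**Theorem 1.** *For any input law, $(R_1,R_c+R_p)\in\mathcal C$ whenever the nonnegative rates satisfy*
$$R_c\le\min\{R_K,I(X_c;V|T)\},\qquad R_p\le[I(X_p;V|X_c,T)-\lambda]^+,$$
$$R_1\le\inf_g\min\big\{I(U;Y_g|X_c,T),\,[I(U,X_c;Y_g|T)-R_c]^+\big\}.$$

*Proof.* It may be assumed that each positive rate meets its bounds strictly. A message of rate zero need not be decoded.

***Codebook generation and encoding:*** Fix a time-sharing sequence whose type tends to the law of $T$. Given it, draw independent memoryless codebooks. There are $2^{nR_1}$ words for $U$, $2^{nR_c}$ words for $X_c$, and $2^{nR_p}$ bins of $\lceil2^{n\lambda}\rceil$ words for $X_p$.

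Write $W_2=(W_c,W_p)$. Transmitter 2 encrypts $W_c$ by a one-time pad and uses the ciphertext to select $\mathbf X_c$. It adds a uniformly chosen word from bin $W_p$. Transmitter 1 adds fresh memoryless jamming $\mathbf J$ to $\mathbf U(W_1)$.

***Decoding and error probability analysis:*** Receiver 2 decodes its two layers successively. Receiver 1 looks for the unique message whose codeword, together with some common codeword, satisfies
$$\imath(\mathbf u;\mathbf y|\mathbf x_c)>n(R_1+\epsilon),\qquad \imath(\mathbf u,\mathbf x_c;\mathbf y)>n(R_1+R_c+\epsilon).$$
Here $\imath$ is the information density at gain $g$, and $\epsilon>0$ is small.

The output densities are mixtures of unit-variance Gaussian densities. Their negative logarithms are bounded below, and by Jensen's inequality are bounded above by quadratics. Hence the information densities have per-letter variances bounded uniformly in $g$. Chebyshev's inequality and the union bound give a mean error probability $O(1/n)$, uniformly in $g$.

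On a grid of gains with spacing $n^{-2/3}$, these mean error probabilities sum to $O(n^{-1/3})$. At any other gain, receiver 1 uses the decoder of the nearest grid point. The divergence between the two joint laws of messages and output is $O(n^{-4/3}\cdot nB)=o(1)$. By Pinsker's inequality, the error probability changes by $o(1)$.

***Secrecy analysis:*** Because of the one-time pad, $(\mathbf U,\mathbf X_c)$ is independent of $(W_2,\mathbf X_p,\mathbf J,\mathbf Z)$. Thus, for all $g$,
$$I(W_2;\mathbf Y_g)\le I(W_p;g\mathbf X_p+\mathbf J+\mathbf Z)\le I(W_p;\mathbf Y_E).$$
The standard soft-covering estimate (see [11]) bounds the codebook average of the last term by
$$\mathbb E\log\big(1+2^{\imath(\mathbf X_p;\mathbf Y_E)-n\lambda}\big)\le1+\mathbb E\,|\imath(\mathbf X_p;\mathbf Y_E)-n\lambda|=o(n).$$

The average powers of the codebooks converge in probability to their design values. Markov's inequality therefore yields one code that is reliable and secret for all $g$. Appending an arbitrarily small fraction of idle symbols enforces the power constraints. ∎

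### B. Gaussian and lattice jamming

**Theorem 2.** *If $(R_1,R_2)\in\mathcal R$, then the scheme of Theorem 1 achieves $([R_1-2.4]^+,[R_2-2]^+)$. If $\nu L=0$ or $\mu\le\min\{\nu,L\}$, inputs that are Gaussian given $T$ suffice.*

*Proof.* Call $(\ell,\phi)$ *admissible* if some input law satisfies, for all $g$,
$$I(X_p;V|X_c,T)-\lambda\ge w+\ell-2,\qquad I(X_c,X_p;V|T)-\lambda\ge C_2-2,\tag{4}$$
$$I(U;Y_g|X_c,T)\ge C_1-\ell-\phi-2.4,\qquad I(U,X_c;Y_g|T)\ge C_{12}-\ell-\phi-2.4.\tag{5}$$
By time sharing, the admissible pairs form a convex set. In the three constructions below, $U$ and $X_c$ are Gaussian and use all the remaining power, and $r=\nu+\ell$.

***No jamming:*** If $\sigma>1$, then $w=0$. The choice $J=X_p=0$ shows that every pair with $0\le\ell\le2$ and $\phi\ge0$ is admissible.

***Gaussian jamming:*** Let $L>0$ and $0\le\ell\le L$, so that $r\le m$. Take
$$J\sim\mathcal N(0,4^r-1),\qquad X_p\sim\mathcal N(0,b),\quad b=\min\{B,4^r\},\qquad Y_E=\tfrac32X_p+J+Z.$$
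Then $\lambda\le C(9/4)<1$ and $I(X_c,X_p;V)=C_2$. Moreover, $I(X_p;V|X_c)=C(b/\sigma^2)\ge w+\ell$. For $b=4^r$ this follows from $w\le[\log(1/\sigma)]^+$. For $b=B$ it follows from $C_2\ge C(B)-\nu+w$.

Given $(U,X_c)$, the output $Y_g$ has variance $4^r+g^2b<4^{r+1}$, which gives (5). Hence $(\ell,\nu)$ is admissible.

***Lattice jamming:*** Let $\sigma>1$, $0\le\ell\le L$ and $\phi=[r-\mu]^+$. It is claimed that $(\ell,\phi)$ is admissible. By the first construction, one may assume $\ell>2$. Then $16<4^r\le1+\min\{A,B\}$. Set
$$M=\lceil2^\ell\rceil\le\tfrac54\,2^\ell,\qquad \Delta=\sqrt6\,2^r/M\le\sqrt6\,\sigma.$$
Let $X_p$ and $J_0$ be independent and uniform on $M$ centred points with spacing $\Delta$. Their common variance $b$ is at most $4^r/2$. Let
$$J=J_0+J_1,\qquad J_1\sim\mathcal N(0,2\cdot4^\phi-1),\qquad Z'=J_1+Z,$$
with $J_1$ independent of the rest. Since $\phi\le r-1$, one has $\operatorname{Var}J\le4^r-1\le A$. Also $b\le B$.

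Now $gX_p+J+Z=(X_p+J_0)+((g-1)X_p+Z')$. This is a degraded version of
$$Y_E=(X_p+J_0,\ \delta X_p+Z'),$$
because the second component can be scaled down and its Gaussian noise topped up.

An integer-valued variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Therefore
$$H(X_p+J_0)\le\log M+\tfrac12\log(\pi e/3)<\log M+0.755.$$
The two components of $Y_E$ are independent given $X_p$, and $\delta^2b\le\frac14\operatorname{Var}Z'$. Hence $\lambda<0.755+C(1/4)<0.92$.

Following Ozarow and Wyner [12], let $Q$ be independent and uniform on $[-\Delta/2,\Delta/2]$. Then
$$\begin{aligned}I(X_p;V|X_c)&\ge I(X_p+Q;X_p+\sigma Z_2)\\&\ge\log(M\Delta)-\tfrac12\log\big(2\pi e(\sigma^2+\Delta^2/12)\big)\\&\ge\ell-\tfrac12\log(\pi e/2)>\ell-1.05.\end{aligned}$$
Also $I(X_c,X_p;V)\ge C((B-b)/\sigma^2)\ge C_2-\frac12$, since $b\le(\sigma^2+B)/2$. This proves (4).

For (5), let $h_0=\frac12\log2\pi e$. Then
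$$h(Y_g|U,X_c)\le H(X_p+J_0)+h_0+\tfrac12\log(\tfrac52\,4^\phi)<h_0+\ell+\phi+1.74.$$
Keeping only the Gaussian summands of $Y_g$ gives
$$h(Y_g|X_c)\ge h_0+C(A-b)\ge h_0+C_1-0.5,$$
$$h(Y_g)\ge h_0+C(A+B-2b)\ge h_0+C_{12}-0.53.$$
The last step uses $1+A+B-2b\ge\max\{A,B\}\ge\frac{15}{31}(1+A+B)$. This proves (5) and the claim.

***Time sharing:*** Every pair $(s,\Gamma(s))$ with $0\le s\le L$ is admissible. If $\nu L=0$, this follows from the first two constructions. Otherwise the graph of $\Gamma$ is the polygonal line through $(0,0)$, $(L-p,0)$ and $(L,q)$.

- The first vertex needs no jamming.
- If the second vertex differs from the first, then $p=\kappa$. Lattice jamming attains it, since $\nu+L-\kappa-\mu\le0$.
- The third vertex is $(L,\nu)$ or $(L,\kappa)$. These are attained by Gaussian and lattice jamming, respectively.

If $\mu\le\min\{\nu,L\}$, then $p=L$ and $q=\nu$, so no lattice is used.

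***Choice of rates:*** Given $(R_1,R_2)\in\mathcal R$, take an input law for $(s,\Gamma(s))$ and set
$$R_c=\min\{[R_2-w-s]^+,I(X_c;V|T)\},\qquad R_p=[I(X_p;V|X_c,T)-\lambda]^+.$$
Then $R_c\le R_K$. By (4) and $R_2\le C_2$, one has $R_c+R_p\ge R_2-2$. By (2) and (3),
$$R_1\le C_1-s-\Gamma(s),\qquad R_1+R_c\le C_{12}-s-\Gamma(s).$$
The result follows from (5) and Theorem 1. ∎

## IV. Outer Bounds

Secrecy forces receiver 1 to remain uncertain about $\mathbf X_2$ on some of the $L$ levels that can be jammed. A small change in the gain adds a scaled-down copy of $\mathbf X_2$ to the output. This carries the uncertainty into the lowest $\nu$ levels, where it displaces the message of user 1. Since one code must work for all gains, the loss cannot be avoided.

**Theorem 3.** *If $(R_1,R_2)\in\mathcal C$, then $([R_1-0.6]^+,[R_2-1]^+)\in\mathcal R$.*

The proof uses two lemmas. Fix a sequence of codes achieving $(R_1,R_2)$, and let $s=[R_2-R_K-w]^+$, $\rho=2^\nu$ and $\mathbf X=(\mathbf X_1,\mathbf X_2)$. The inputs do not depend on $g$, so all outputs $\mathbf Y_g$ can be defined from the same $\mathbf X$ and $\mathbf Z$. With fresh independent standard Gaussian vectors $\mathbf N,\mathbf N'$, put
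$$\tilde{\mathbf V}=\mathbf X_2+\rho\mathbf N,\qquad \tilde{\mathbf Y}_g=\mathbf Y_g+\sqrt{\rho^2-1}\,\mathbf N',$$
$$D_g=\tfrac1nI(\mathbf X;\mathbf Y_g|\tilde{\mathbf Y}_g,W_1)=\nu+\tfrac1n\big[h(\mathbf Y_g|W_1)-h(\tilde{\mathbf Y}_g|W_1)\big].\tag{6}$$
Thus $D_g\ge0$ measures how much of the lowest $\nu$ levels is occupied by something other than $W_1$. All $o(\cdot)$ terms below are uniform in $g$.

**Lemma 1.** *For every $g\in[1,1+\delta]$,*
$$s\le\tfrac1nI(\mathbf X_2;\tilde{\mathbf V}|\mathbf Y_g,W_1)+o(1),\tag{7}$$
$$R_1+R_2+D_g\le C_{12}+w+\log\tfrac32+o(1),\tag{8}$$
$$R_1+s+D_g\le\tfrac12\log(\rho^2+A)+o(1).\tag{9}$$

*Proof.* For $\Omega=W_2$ or $\Omega=\mathbf X_2$,
$$I(\Omega;\mathbf V)\le I(\Omega;\tilde{\mathbf V})+nw.$$
For $\sigma\ge1$ the two channels coincide. For $\sigma<1$, realize $\tilde{\mathbf V}$ as a noisier version of $\mathbf V$ and use the Gaussian wiretap bound $I(\mathbf X_2;\mathbf V|\tilde{\mathbf V})\le nw$ [13].

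Fano's inequality gives $nR_2\le I(W_2;\mathbf V,K)+o(n)$. This mutual information is at most $I(\mathbf X_2;\mathbf V)$, and also at most $I(W_2;\mathbf V)+nR_K$. Hence
$$n(R_2-w)\le I(\mathbf X_2;\tilde{\mathbf V})+o(n),\qquad ns\le I(W_2;\tilde{\mathbf V})+o(n).\tag{10}$$
Reliability and secrecy at receiver 1 give
$$nR_1\le I(W_1;\mathbf Y_g)+o(n),\qquad I(W_2;\mathbf Y_g,W_1)\le I(W_2;\mathbf Y_g)+H(W_1|\mathbf Y_g)=o(n).\tag{11}$$

Bound (7) follows from (10), (11) and
$$I(W_2;\tilde{\mathbf V})\le I(W_2;\mathbf Y_g,W_1)+I(\mathbf X_2;\tilde{\mathbf V}|\mathbf Y_g,W_1).$$

For (8), the chain rule gives
$$I(W_1;\mathbf Y_g)+I(\mathbf X;\tilde{\mathbf Y}_g|W_1)+nD_g=I(\mathbf X;\mathbf Y_g)\le nC(A+g^2B).$$
Since $g\ge1$, the second term is at least $I(\mathbf X_2;\tilde{\mathbf Y}_g|\mathbf X_1,W_1)\ge I(\mathbf X_2;\tilde{\mathbf V})$. Now use (10), (11) and $g\le3/2$.

For (9), let $\mathbf S=\tilde{\mathbf Y}_g-g\mathbf X_2$, which is $\mathbf X_1$ plus noise of variance $\rho^2$. Then
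$$\begin{aligned}I(W_2;\tilde{\mathbf V})&\overset{(a)}\le I(W_2;\tilde{\mathbf Y}_g,\mathbf X_1|W_1)\\&=I(W_2;\tilde{\mathbf Y}_g|W_1)+I(W_2;\mathbf X_1|\tilde{\mathbf Y}_g,W_1)\\&\overset{(b)}\le o(n)+I(\mathbf X_1;W_2,\mathbf X_2,\tilde{\mathbf Y}_g|W_1)\\&\overset{(c)}=o(n)+I(\mathbf X_1;\mathbf S|W_1),\end{aligned}$$
where (a) uses $g\ge1$, (b) uses (11), and (c) uses the independence of the transmitters. Adding $I(W_1;\tilde{\mathbf Y}_g)\le I(W_1;\mathbf S)$ and using (10) gives
$$ns+I(W_1;\tilde{\mathbf Y}_g)\le I(\mathbf X_1;\mathbf S)+o(n)\le nC(A/\rho^2)+o(n).$$
Finally,
$$I(W_1;\mathbf Y_g|\tilde{\mathbf Y}_g)+nD_g=I(\mathbf X;\mathbf Y_g|\tilde{\mathbf Y}_g)=n\nu+h(\mathbf Y_g)-h(\tilde{\mathbf Y}_g)\le n\nu.$$
The last two displays and (11) yield (9). ∎

The next lemma is the only place where the uncertainty in $g$ is used. A bar denotes the average over $g$ uniform on $[1,1+\delta]$, or the value at $g=1$ if $\delta=0$.

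**Lemma 2.** *One has $s\le L+\frac12$ and $\bar D\ge\Gamma([s-1]^+)-1-o(1)$.*

*Proof.* Write $\operatorname{mmse}(\mathbf N|O)=\mathbb E\|\mathbf N-\mathbb E[\mathbf N|O]\|^2$. Suppose that $\mathbf F$ has a finite second moment and that $\mathbf N$ is independent of $(\mathbf F,\Omega)$. The vector I-MMSE identity [10], with $\mathrm{snr}=4^{-t}$, states that
$$I(\mathbf F;\mathbf F+2^{t_0}\mathbf N|\Omega)-I(\mathbf F;\mathbf F+2^{t_1}\mathbf N|\Omega)=\int_{t_0}^{t_1}\operatorname{mmse}(\mathbf N|\mathbf F+2^t\mathbf N,\Omega)\,dt.\tag{12}$$
For real $a$ and $t$, define the $[0,1]$-valued functions
$$\xi_g(a)=\tfrac1n\operatorname{mmse}(\mathbf N|\mathbf X_2+2^a\mathbf N,\mathbf Y_g,W_1),\qquad \eta_g(t)=\tfrac1n\operatorname{mmse}(\mathbf N|\mathbf Y_g+2^t\mathbf N,W_1).$$

***Step 1: secrecy makes $\xi$ large.*** One of the estimates $\mathbf 0$ and $\mathbf Y_g/g$ of $\mathbf X_2$ has mean squared error at most $n\min\{B,1+A\}\le n4^m$. The maximum entropy bound therefore gives
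$$I(\mathbf X_2;\mathbf X_2+2^a\mathbf N|\mathbf Y_g,W_1)\le n/2\qquad\text{for } a\ge m.$$
Since $\nu+L\ge m$, (7) and (12) imply
$$s\le\int_\nu^{\nu+L}\xi_g(a)\,da+\tfrac12+o(1).$$
This proves $s\le L+\frac12$.

The second assertion is trivial if $pq=0$. So assume $pq>0$, which gives $m=\nu+L=\mu+\kappa$. Bounding $\xi_g$ by 1 on $[\nu,m-p]$ yields
$$\int_{m-p}^m\bar\xi(a)\,da\ge s-L+p-\tfrac12-o(1).\tag{13}$$

***Step 2: $D_g$ controls $\eta$.*** By (12),
$$n\int_0^\nu\eta_g(t)\,dt=h(\mathbf Y_g+\mathbf N|W_1)-h(\mathbf Y_g+\rho\mathbf N|W_1)+n\nu.$$
The data processing inequality $I(\mathbf X;\mathbf Y_g+\mathbf N|W_1)\le I(\mathbf X;\mathbf Y_g|W_1)$ shows that the first entropy is at most $h(\mathbf Y_g|W_1)+n/2$. The second entropy is at least $h(\tilde{\mathbf Y}_g|W_1)$. By (6) and $q\le\nu$,
$$\int_0^q\bar\eta(t)\,dt\le\bar D+\tfrac12.\tag{14}$$

***Step 3: comparison of two gains.*** If $g'=g\pm2^{t-a}$, then
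$$\mathbf Y_{g'}\pm2^t\mathbf N=\mathbf Y_g\pm2^{t-a}(\mathbf X_2+2^a\mathbf N).$$
The left side is thus a function of the observations that define $\xi_g(a)$. Processing the observations cannot reduce the MMSE, and $\mathbf N$ is symmetric. Hence
$$\eta_{g'}(t)\ge\xi_g(a).$$

For an integer $j\ge1$, cut $[1,1+\delta)$ into $2^j$ equal intervals. Exchange the first with the second, the third with the fourth, and so on. This map preserves the uniform law and moves every point by exactly $2^{-\mu-j}$. Averaging gives
$$\bar\eta(t)\ge\bar\xi(t+\mu+j)\qquad\text{for all real } t \text{ and integers } j\ge1.\tag{15}$$

***Step 4: comparison of the two ranges of levels.*** Let
$$\Psi(t)=\sup_{j\ge1}\bar\xi(t+\mu+j),\qquad \psi(t)=\int_{t-1}^t\Psi(u)\,du.$$
Since $\Psi(t)\le\Psi(t-1)$, the function $\psi$ is nonincreasing. The term $j=1$ and (15) give
$$\int_0^1\bar\xi(t+\mu+\theta)\,d\theta\le\psi(t)\le\int_0^1\bar\eta(t-\theta)\,d\theta.$$
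Shifting an interval by $\theta$ changes the integral of a $[0,1]$-valued function by at most $\theta$. Thus (13) and (14) imply
$$\int_{\kappa-p}^{\kappa}\psi\ge s-L+p-1-o(1),\qquad \int_0^q\psi\le\bar D+1.$$
Both endpoints of $[0,q]$ are at most the corresponding endpoints of $[\kappa-p,\kappa]$. The mean of the nonincreasing function $\psi$ on the first interval is therefore at least its mean on the second. Hence
$$\bar D+1\ge\frac qp\,(s-1-L+p)-o(1).$$
Together with $\bar D\ge0$ and $p\le L$, this proves the lemma. ∎

*Proof of Theorem 3.* Since $\mathcal R$ is closed, it suffices to treat achievable pairs. Let $R_1'=[R_1-0.6]^+$ and $R_2'=[R_2-1]^+$. The corresponding value of $s$ is $s'=[s-1]^+$. The single-user bound $R_2\le C_2$ and Lemma 2 give (1). For (2) and (3) there are three cases.

- *$R_1'=0$.* If $\Gamma\equiv0$, use $L\le C_1$ and $C_2\le C_{12}+w$. Otherwise $L>0$ and $1<\sigma^2\le1+A$. Then $\Gamma(s')\le\nu$, while $L+\nu\le C_1$ and $C_2+\nu=\frac12\log(\sigma^2+B)\le C_{12}$.
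- *$R_1'>0$ and $s'=0$.* Use $R_1\le C_1$, (8) and $\log\frac32<0.6$.
- *$R_1'>0$ and $s'>0$.* Here $s'=s-1$, $R_2'=R_2-1$ and $L>0$. Thus $\rho^2\le1+A$, and the right side of (9) is at most $C_1+\frac12+o(1)$. Average (8) and (9) over $g$, insert Lemma 2, and let $n\to\infty$. ∎

Theorems 2 and 3 together give the following.

**Corollary 1.** *Let $0\le\delta\le1/2$. For every $(R_1,R_2)\in\mathcal C$, the scheme of Section III achieves $([R_1-3]^+,[R_2-3]^+)$. Gaussian inputs with time sharing suffice if $\nu L=0$ or $\log(1/\delta)\le\min\{\nu,L\}$.*

*Remarks:*

1. Corollary 1 also holds when the gains $g_1,\dots,g_n$ are i.i.d. uniform on $[1,1+\delta]$ and known only to receiver 1. In the converse, every information quantity and MMSE is conditioned on the gain sequence. The exchange in Step 3 is made in each coordinate, and the signs are absorbed into $\mathbf N$. For achievability, (5) is averaged over $g$, and the degradation from $Y_E$ is applied symbol by symbol.
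2. The constant has not been optimized. For weak interference with $R_K=\delta=0$, the gap in [2] is smaller.

## V. Secure Generalized Degrees of Freedom Region (SGDOF)

Consider the symmetric channel with
$$A=B/\sigma^2=P,\qquad B=P^\alpha,\qquad R_K=\tfrac\gamma2\log P,\qquad \delta=\tfrac12P^{-\beta/2}.$$
The exponents $\alpha,\gamma\ge0$ are those of [1]. The new exponent $\beta\in[0,\infty]$ measures channel knowledge, with $\beta=\infty$ meaning $\delta=0$. Let $\mathcal D(\alpha,\beta,\gamma)$ be the limit of $\mathcal C/(\frac12\log P)$ as $P\to\infty$.

**Theorem 4.** *The region $\mathcal D(\alpha,\beta,\gamma)$ consists of the pairs $(d_1,d_2)\in[0,1]^2$ that satisfy the following.*

- *For $\alpha\le1$: $d_1+d_2\le2-\alpha$.*
- *For $\alpha\ge2$: $d_2\le\gamma$.*
- *For $1<\alpha<2$, with $s=[d_2-\gamma]^+$:*
$$s\le2-\alpha,\qquad d_1+\Gamma_\beta(s)\le\min\{1-s,\ \alpha-d_2\}.\tag{16}$$

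*Here $\Gamma_\beta=0$ for $\beta\ge1$, and otherwise*
$$\Gamma_\beta(s)=\frac{\min\{\alpha-1,1-\beta\}}{\min\{2-\alpha,1-\beta\}}\,\big[s-[\beta+1-\alpha]^+\big]^+.$$

*Proof.* By Theorems 2 and 3, it suffices to normalize $\mathcal R$.

For $\alpha\le1$, one has $\Gamma=0$, and the normalized $(w,L)$ tend to $(1-\alpha,\alpha)$. Conditions (1)–(3) reduce to the stated ones. For $\alpha\ge2$, one has $w=0$ and $L=o(\log P)$, which leaves a rectangle.

For $1<\alpha<2$, the normalized $(w,\nu,L,\kappa)$ tend to $(0,\alpha-1,2-\alpha,[1-\beta]^+)$. Substitution gives (16) for $\beta<1$. For $\beta\ge1$, use $\Gamma\le q=o(\log P)$ on $[0,L]$. ∎

For $\gamma=0$, the cases $\beta=0$ and $\beta=\infty$ agree with the symmetric regions of [4].

**Corollary 2.** *Let $1<\alpha<2$.*

*(a) For $\gamma<1$, $\mathcal D(\alpha,\beta,\gamma)=\mathcal D(\alpha,0,\gamma)$ if and only if $\beta\le\min\{\alpha-1,2-\alpha\}$.*

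*(b) $\mathcal D(\alpha,\beta,\gamma)$ equals the region without secrecy, $\{(d_1,d_2)\in[0,1]^2:d_1+d_2\le\alpha\}$, if and only if*
$$\gamma\ge\min\big\{1,\ \alpha-\min\{\beta,1\}\big\}.$$

*Proof.* (a) Up to the stated threshold, $\Gamma_\beta=\Gamma_0$. Beyond it, $\Gamma_\beta(s)<\Gamma_0(s)$ for small $s>0$. So (16) allows a larger $d_1$ at $d_2=\gamma+s$.

(b) The corner $(\alpha-1,1)$ satisfies (16) exactly when $[1-\gamma]^+\le2-\alpha$ and $\Gamma_\beta([1-\gamma]^+)=0$. This is the stated condition. Under it, the penalty vanishes for all $d_2\le1$ and $\gamma\ge\alpha-1$. Hence (16) reduces to $d_1+d_2\le\alpha$. ∎

**Corollary 3.** *Let $1<\alpha<2$ and $\alpha-1<\gamma<1$. The key rate splitting region with artificial noise [1, Corollary 1] permits only $d_1=0$ at $d_2=1$. For every $\beta$, the largest $d_1$ with $(d_1,1)\in\mathcal D(\alpha,\beta,\gamma)$ is*
$$\alpha-1-\Gamma_\beta(1-\gamma)\ \ge\ \frac{(\alpha-1)(\gamma-\alpha+1)}{2-\alpha}\ >\ 0.\tag{17}$$

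*Proof.* The region in [1] is a convex hull of regions that all use key rate $R_K$. Let $u$ and $b$ be the artificial noise power and the private power at receiver 1. Each of these regions satisfies $R_1\le C_1$ and
$$R_2\le R_K+C(b/\sigma^2)-C\big(b/(1+u)\big),$$
$$R_1+R_2\le C_{12}-C(u+b)+C(b/\sigma^2).$$
If $R_2>R_K$, the first bound forces $1+u>\sigma^2$. The second then gives $R_1+R_2\le C_{12}-\nu$.

After normalization, every point therefore satisfies either $d_2\le\gamma$ and $d_1\le1+o(1)$, or $d_1+d_2\le1+o(1)$. In both cases
$$(1-\gamma)d_1+d_2\le1+o(1),$$
and this inequality survives taking convex hulls. This proves the first statement. The second follows from (16) and $\Gamma_\beta\le\Gamma_0$ on $[0,2-\alpha]$. ∎

## VI. Numerical Results

Table I evaluates Theorem 4 at $\alpha=1.5$.

**Table I.** Largest $d_1$ when $d_2=1$ and $\alpha=1.5$.

| $\gamma$ | Scheme of [1] | $\beta\le0.5$ | $\beta=0.6$ | $\beta=0.75$ | $\beta\ge1$ |
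|---|---|---|---|---|---|
| 0.5 | 0 | 0 | 0.1 | 0.25 | 0.5 |
| 0.75 | 0 | 0.25 | 0.35 | 0.5 | 0.5 |
| 0.9 | 0 | 0.4 | 0.5 | 0.5 | 0.5 |

The row $\gamma=0.75$ shows two separate improvements over [1]. The step from 0 to 0.25 needs only an uneven use of the key. For half of the time, the key is spent at exponent 1 without jamming, which gives $(0.5,1)$. For the other half, it is spent at exponent 0.5 under full Gaussian jamming, which gives $(0,1)$. The further step to 0.5 is obtained by lattice jamming, and no code can obtain any part of it while $\beta\le0.5$.

The same row shows why the penalty is needed in (3). At $\beta=0$, shifting the keyless region by $\gamma$ gives only $d_1\le0.5$, and so does dropping the secrecy constraint. The true value is 0.25.

The key of user 2 can also be very valuable to user 1. At $\beta=0$, the optimum in (17) grows with $\gamma$ at slope $(\alpha-1)/(2-\alpha)$, which is unbounded as $\alpha\to2$. With exact channel knowledge, the slope over the same range is zero.

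## VII. Conclusion

The secrecy capacity region of the real Gaussian Z-IC with a shared key was determined within three bits per user, for every relative uncertainty $\delta\le1/2$ in the cross gain. Below a precision threshold, the Gaussian ingredients of [1] are optimal within this gap once the key may be spent unevenly over time. Above it, lattice jamming can give unbounded gains, and the outer bound limits those gains to within the same constant. The exact capacity region is not determined here.
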